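# The Cost of Eliminating Weak Disjunction in Possibilistic Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibilistic answer set programming (PASP) attaches certainties to the rules of a logic program. Under the semantics of Bauters, Schockaert, De Cock and Vermeir it has two disjunctions: a strong one, which selects a disjunct, and a weak one, which only records that a clause is known. We determine the worst-case cost of eliminating weak disjunction. A translation may use hidden atoms, but it must preserve the consistent answer sets when rules without weak disjunction, such as uncertain facts, are added. If $n$ atoms occur in weak disjunctions, a normal program that is $O(2^n)$ times larger suffices. Our main result is that the base 2 is optimal: for every $0<\varepsilon<1$ there are programs of size polynomial in $n$ whose normal translations all have size at least $2^{(1-\varepsilon)n}$. No complexity assumption is needed, and the translation may use negation-as-failure, classical negation, constraints and arbitrary weights. In contrast, strong disjunction simulates weak disjunction in cubic size, while weak disjunction cannot simulate strong disjunction in any size. The exponential bound also holds for eliminating disjunction from classical programs, under strong equivalence with hidden atoms and disjunctive contexts.

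## 1 Introduction

In answer set programming (ASP), a problem is described by rules, and its solutions are the stable models of these rules. Possibilistic ASP (PASP) adds a weight to each rule, so that conclusions are drawn with a degree of certainty. Bauters et al. (2015) interpret weighted rules as constraints on possibility distributions, which reveals two readings of disjunction. The *strong* disjunction $a;b$ states that $a$ is known or $b$ is known. The *weak* disjunction $a\lor b$ states only that the clause is known.

As an example, suppose that a lamp stays dark after a storm. Then the fuse or the bulb has failed. If there was a power surge that blew the fuse, it also destroyed the bulb. We are fairly sure that the lamp is dark, and less sure about the surge:

$$
\begin{array}{ll}
\mathbf{1}:\ \mathit{fuse}\lor \mathit{bulb}\leftarrow \mathit{dark} & \qquad \mathbf{0.9}:\ \mathit{dark}\leftarrow\\
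\mathbf{1}:\ \neg\mathit{fuse}\lor \mathit{bulb}\leftarrow \mathit{surge} & \qquad \mathbf{0.6}:\ \mathit{surge}\leftarrow
\end{array}
$$

We conclude $\mathit{bulb}$ with certainty $0.6$, without deciding anything about the fuse. To avoid weak disjunction, one might guess the state of the fuse with the following rules of weight 1:

$$
\begin{array}{ll}
\mathit{blown}\leftarrow \mathit{not}\ \mathit{intact} & \qquad \mathit{bulb}\leftarrow \mathit{dark},\mathit{intact}\\
\mathit{intact}\leftarrow \mathit{not}\ \mathit{blown} & \qquad \mathit{bulb}\leftarrow \mathit{surge},\mathit{blown}
\end{array}
$$

This fails, since the resulting answer sets give $\mathit{bulb}$ every certainty from $0.5$ to $0.9$. The right value is produced by the rule $\mathit{bulb}\leftarrow\mathit{dark},\mathit{surge}$, in which the case analysis has been carried out in advance. With $n$ atoms there are $2^n$ cases, and the question is whether a normal program can avoid going through them.

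Bauters et al. (2015) conclude from their complexity results that weak disjunction cannot be compiled into normal programs without exponential growth. Completeness results support such a statement only under unproven assumptions, and they do not determine the rate of growth. The same is true of the corresponding results for strong disjunction (Eiter et al. 2004).

Our first contribution is an unconditional proof of this statement for PASP, with the optimal base of the exponential. Listing all $2^n$ worlds gives a correct normal program, and for some programs of polynomial size no normal program smaller than $2^{(1-\varepsilon)n}$ is correct (Proposition 6). The bound needs very little of the translation. It must have a consistent answer set whenever facts of certainty $\frac12$ or $1$ are added, and all these answer sets must give the certainty of one atom with an error below $\frac12$. An error of $\frac12$ is achieved by always answering $\frac12$.

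The proof has two parts. We first show that the guesses which a normal program makes on a completely uncertain input remain valid on every other input. The program can therefore be replaced by a monotone system of linear size, in which a greatest fixpoint is nested in a least fixpoint. We then prove a nearly optimal lower bound for such systems, without unfolding them into circuits.

Our second contribution is a comparison of the two disjunctions. Strong disjunction simulates weak disjunction in cubic size (Proposition 2), whereas no program with only weak disjunction simulates the rule $a;b\leftarrow$ (Proposition 3). We also transfer the lower bound to classical ASP, where added disjunctive rules take over the role of uncertain facts (Proposition 7). We do not obtain a lower bound when only entirely certain facts may be added. For our programs, such a bound would imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

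Section 2 recalls the necessary definitions. Section 3 gives the two translations, and Section 4 analyses normal programs with uncertain input. The lower bounds are in Section 5. We discuss related work in Section 6 and conclude in Section 7. The longer proofs are collected in the appendix.

## 2 Background

We fix notation for ASP, possibilistic logic and PASP, and recall one result on circuits. All programs are finite and logarithms have base 2.

### 2.1 Answer Set Programming

A *literal* is an atom $a$ or its classical negation $\neg a$. A *clause* is a disjunction of literals. It is *proper* if it has at least two literals, and $\bot$ is the empty clause. We consider rules

$$e_1;\dots;e_k\leftarrow b_1,\dots,b_m,\ \mathit{not}\ c_1,\dots,\mathit{not}\ c_t \tag{1}$$

with $k\ge1$, in which the $e_i$, $b_i$ and $c_i$ are non-empty clauses. We also allow *constraints*, whose head is $\bot$.

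A program is *clausal* if $k=1$ in every rule, *disjunctive* if it has no proper clauses, and *normal* if it is both. It is *positive* if $\mathit{not}$ does not occur. A *definite* program is a positive normal program without constraints or classical negation. The *size* $\|P\|$ is the number of rules plus the number of occurrences of literals. The *dimension* of $P$ is the number of atoms that occur in proper clauses.

For a classical (unweighted) disjunctive program $P$ and a set of literals $M$, the reduct $P^M$ is obtained by deleting the rules with some $c_i\in M$ and dropping the negative bodies of the others. A set is a *model* of a positive program if it meets the head of every rule whose body it contains. A set $M$ without complementary literals is a *consistent answer set* if it is a minimal model of $P^M$ (Gelfond and Lifschitz 1991).

### 2.2 Possibilistic Logic

A *possibility distribution* $\pi$ maps the propositional interpretations, or *worlds*, to $[0,1]$ (Dubois et al. 1994). It is *normalized* if it attains the value 1. Its *necessity measure* is
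$$N_\pi(e)=1-\max\{\pi(\omega)\mid \omega\not\models e\},$$
where $\max\emptyset=0$. Distributions are compared pointwise, and a maximal distribution in a given set is called *minimally specific*.

### 2.3 Possibilistic Answer Set Programming

Unless a program is called classical, each of its rules carries a weight $\lambda\in(0,1]$. Given a distribution $\rho$, the rule (1) imposes on $\pi$ the condition

$$\max_i N_\pi(e_i)\ \ge\ \min\big(\lambda,\ N_\pi(b_1),\dots,N_\pi(b_m),\ 1-N_\rho(c_1),\dots,1-N_\rho(c_t)\big). \tag{2}$$

We call $\rho$ an *answer set* if it is minimally specific among the distributions $\pi$ that satisfy (2) for every rule. It is *consistent* if it is normalized.

For normal, disjunctive and clausal programs these are the semantics of Bauters et al. (2015). Writing them as one condition lets us combine the two kinds of disjunction. For normal programs, the semantics of Nicolas et al. (2006) is obtained by replacing $1-N_\rho(c_i)$ with 1 if $N_\rho(c_i)=0$ and with 0 otherwise. We use that variant only in Corollary 2.

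### 2.4 Circuit Complexity

We view a Boolean function $f$ as a function on the subsets of a finite set $U$. It is *monotone* if $S\subseteq S'$ implies $f(S)\le f(S')$. A *monotone circuit* is an acyclic circuit of binary AND and OR gates and constants. Cavalar et al. (2025, Theorem 1) prove that monotone circuits which decide whether a bipartite graph with $n$ vertices on each side has a perfect matching need size $2^{n^{1/3-o(1)}}$. This result is used only in Corollary 1.

## 3 Simulating Weak Disjunction

A translation should be usable in place of the original program when further knowledge arrives. We therefore use a form of strong equivalence with hidden atoms.

**Definition 1.** Let $P$ and $Q$ be programs. The atoms of $Q$ that do not occur in $P$ are *hidden*. We say that $Q$ *simulates* $P$ if, for every disjunctive program $R$ without hidden atoms, the consistent answer sets of $P\cup R$ and of $Q\cup R$ yield the same set of assignments of necessities to the literals over the atoms of $P\cup R$.

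Several answer sets of $Q\cup R$ may correspond to one answer set of $P\cup R$.

### 3.1 Characterizing Consistent Answer Sets

Let $E$ be a finite set of non-empty clauses that includes those occurring in $P$. A set $X\subseteq E$ is *closed* if it is satisfiable and contains every member of $E$ that it entails. A *valuation* is a map $V:E\to[0,1]$, and its *cuts* are the sets $V^\lambda=\{e\mid V(e)\ge\lambda\}$ for $\lambda\in(0,1]$. It is *coherent* if all its cuts are closed.

A *$V$-model* of $P$ is a coherent valuation $W$ that satisfies (2) for every rule, with $W$ in place of $N_\pi$, with $V$ in place of $N_\rho$, and with $W(\bot)=0$.

**Lemma 1.** *Restricting the necessity measure to $E$ is a bijection from the consistent answer sets of $P$ to the valuations $V$ that are pointwise minimal $V$-models of $P$.*

See Appendix A for the proof. From now on we identify consistent answer sets with these valuations.

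Let $P$ be clausal, and let $B$ be the set of atoms in its proper clauses. Let $C$ consist of these clauses and all literals over $B$. Introduce a new atom $[e]$ for each proper clause $e$, and put $[l]=l$ for literals. Replacing each $e$ by $[e]$ turns $P$ into a normal program $\tilde P$. What $\tilde P$ lacks is the entailment relation on $C$, which we restore with additional rules. We identify $e$ with $[e]$ when forming sets.

**Definition 2.** A *closure program* for $P$ is a positive disjunctive program $G$ with all weights 1, built from the members of $C$ and a set $H$ of new atoms, whose classical models $M\subseteq C\cup H$ have two properties.

1. The sets $M\cap C$ are exactly the closed subsets of $C$.
2. For every (possibly empty) chain $\mathcal M$ of models there is an inclusion-preserving map $\sigma$ from closed sets to models such that $\sigma(X)\cap C=X$ for all closed $X$, and $\sigma(M\cap C)\subseteq M$ for all $M\in\mathcal M$.

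The second property makes the choices at different levels of certainty fit together.

**Lemma 2.** *If $G$ is a closure program for $P$, then $\tilde P\cup G$ simulates $P$.*

See Appendix A for the proof.

### 3.2 Simulation by Normal Programs

**Proposition 1 (weak disjunction to normal programs; upper bound).** *Every clausal program $P$ of dimension $n$ is simulated by a normal program of size $O(2^n\|P\|)$.*

*Proof.* For each world $\omega$ over $B$, take an atom $d_\omega$, read as "$\omega$ is excluded". Let $G$ consist of

$$
\begin{array}{ll}
d_\omega\leftarrow[e] & \text{for } e\in C \text{ and } \omega\not\models e,\\
{[e]}\leftarrow\{d_\omega\mid\omega\not\models e\} & \text{for } e\in C\cup\{\bot\},\text{ where } [\bot]=\bot.
\end{array}
$$

A model $M$ with $M\cap C=X$ contains $d_\omega$ for every $\omega\not\models X$. The second group of rules then forces $X$ to be closed. Conversely, for closed $X$ the set $\sigma(X)=X\cup\{d_\omega\mid\omega\not\models X\}$ is the least model containing $X$. This map $\sigma$ works for every chain, so Lemma 2 applies. The size bound follows from $|C|\le3\|P\|$. ∎

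This translation stores the entire possibility distribution over $B$, with one atom per world.

### 3.3 Simulation by Strong Disjunction

In classical ASP, entailment is tested by saturation (Eiter and Gottlob 1995): a countermodel is guessed, and all guessing atoms are made true if the guess fails. With weights, a world guessed at a high level of certainty persists at all lower levels, where it may fail although another world would succeed. We therefore make a fresh guess for each possible *number* of known clauses, and saturate a guess once more clauses become known.

**Proposition 2 (weak disjunction to strong disjunction).** *Every clausal program $P$ is simulated by a disjunctive program of size $O(\|P\|^3)$, which can be constructed in polynomial time.*

See Appendix A for the proof.

## 4 Characterizing Normal Programs with Uncertain Input

Fix atoms $x_u$ for $u\in U$, and write $x_S=\{x_u\mid u\in S\}$. An *input* is a vector $\iota\in[0,1]^U$. It is supplied as the set $I_\iota$ of facts $\iota_u: x_u\leftarrow$ with $\iota_u>0$. The atoms $x_u$ may occur anywhere in the program.

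### 4.1 Sharpening Answer Sets

**Definition 3.** For $\alpha,\beta\in[0,1]$, we write $\alpha\sqsubseteq\beta$, and call $\beta$ *sharper*, if $\frac12\le\alpha\le\beta$ or $\beta\le\alpha\le\frac12$. Inputs and valuations are compared pointwise.

In this partial order, $\frac12$ is the least element, while 0 and 1 are maximal.

**Lemma 3.** *Let $Q$ be normal, let $V$ be a consistent answer set of $Q\cup I_\iota$, and let $\iota\sqsubseteq\iota'$. Then $Q\cup I_{\iota'}$ has a consistent answer set $V'$ with $V(l)\sqsubseteq V'(l)$ for every literal $l$.*

See Appendix B for the proof. Strong disjunction does not have this property.

**Proposition 3 (strong disjunction to weak disjunction).** *No clausal program simulates $P=\{\mathbf 1: a;b\leftarrow\}$.*

*Proof.* Take $a$ and $b$ as input atoms. If a clausal program simulated $P$, Proposition 1 would give a normal program $Q$ that agrees with $P$ on all inputs. On input $(\frac12,\frac12)$, the program $P$ has the answer set $\{a^1,b^{1/2}\}$. So $Q$ has a consistent answer set with $V(a)=1$ on this input, and by Lemma 3 also on input $(0,1)$. But on that input the only consistent answer set of $P$ is $\{b^1\}$. ∎

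### 4.2 From Programs to Monotone Networks

Let $f$ be monotone and non-constant. If $q$ follows from $x_S$ exactly when $f(S)=1$, then the certainty of $q$ on input $\iota$ should be
$$\hat f(\iota)=\max_{f(S)=1}\ \min_{u\in S}\iota_u .$$
Equivalently, for $\lambda>0$ we have $\hat f(\iota)\ge\lambda$ iff $f(\{u\mid\iota_u\ge\lambda\})=1$.

**Definition 4.** A program $Q$ *estimates* $f$ if, for every $\iota\in\{0,\frac12,1\}^U$, the program $Q\cup I_\iota$ has a consistent answer set and every consistent answer set $V$ satisfies $|V(q)-\hat f(\iota)|<\frac12$.

**Example 1.** Let $D$ be a classical definite program that derives $q$ from $x_S$ exactly when $f(S)=1$. Give its rules weight 1. Then $D\cup I_\iota$ has one consistent answer set, whose $\lambda$-cut is the set of atoms derived from $\{x_u\mid\iota_u\ge\lambda\}$. Thus $D$ estimates $f$, with error 0.

A general normal program can also make guesses and reject them with constraints. We show that this does not help, by passing to the following deterministic model.

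**Definition 5.** A *network* over $U$ has finitely many nodes of three kinds:

- *input nodes*, each labelled by an element of $U$;
- *AND gates* and *OR gates*, each with at most two nodes as arguments;
- *latches*, each with one node as argument. One latch is the *output*.

Cycles are allowed. Let $A\subseteq U$ and let $Z$ be a set of latches. A set $X$ of nodes is *supported* if its input nodes have labels in $A$, its latches are in $Z$, its AND gates have all their arguments in $X$, and its OR gates have an argument in $X$. Let $g(A,Z)$ be the largest supported set.

The set $Z$ is *complete* for $A$ if it contains every latch whose argument is in $g(A,Z)$. Since $g$ is monotone, there is a least complete set $Z^*(A)$. The network *accepts* $A$ if the output is in $Z^*(A)$.

Gates without arguments serve as constants. Gates are evaluated by a greatest fixpoint, inside a least fixpoint for the latches.

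**Proposition 4 (normal programs to networks).** *If a normal program $Q$ estimates $f$, then there is a network with $O(\|Q\|+|U|)$ nodes that accepts $U\setminus S$ exactly when $f(S)=0$.*

See Appendix B for the proof.

**Corollary 1.** *Let $f$ be monotone and non-constant. Let $p$ be the least size of a normal program that estimates $f$, and $c$ the least size of a monotone circuit for $f$. Then $p=O(c+1)$ and $c=O((p+|U|)^3)$. In particular, normal programs that estimate bipartite perfect matching need size $2^{n^{1/3-o(1)}}$.*

*Proof.* A monotone circuit can be written as a definite program of linear size, so Example 1 gives the first bound. In a network with $s$ nodes, $g$ is computed in $s$ descending passes of $O(s)$ gates, and $Z^*$ is computed with $s$ evaluations of $g$. This gives a monotone circuit of size $O(s^3)$. Apply this to the network of Proposition 4, and exchange AND with OR and 0 with 1. The result computes $f$. The last claim follows from Section 2.4. ∎

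For matching, $\hat f$ is the value of the bottleneck assignment problem, which is computable in polynomial time. The limitation of normal programs therefore arises even for computationally easy tasks.

## 5 Succinctness Results

We now show that the base in Proposition 1 is optimal. Table 1 gives an overview.

**Table 1.** Worst-case size of a translation. The lower bounds hold for each fixed $\varepsilon$, for programs of size polynomial in $n$.

| From | To | Size | Reference |
|---|---|---|---|
| clausal, dimension $n$ | normal | $O(2^n\Vert P\Vert)$ | Proposition 1 |
| clausal, dimension $n$ | normal | at least $2^{(1-\varepsilon)n}$ | Proposition 6 |
| clausal | disjunctive | $O(\Vert P\Vert^3)$ | Proposition 2 |
| disjunctive | clausal | impossible in general | Proposition 3 |
| classical, $n$ disjunctive facts | classical normal, in disjunctive contexts | at least $2^{(1-\varepsilon)n}$ | Proposition 7 |

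Passing through Corollary 1 would cost a factor 3 in the exponent. We therefore bound the size of networks directly.

**Proposition 5 (networks; lower bound).** *Let $\mathcal A$ be a non-empty family of $m$-element subsets of $U$. Let $w,h\ge1$ be integers and let $K\ge1$. Assume that*

- *(a) every set of $w+1$ elements is contained in at most $K$ members of $\mathcal A$;*
- *(b) $|\mathcal A|\,(1-\frac1{2w})^m\le\frac18$;*
- *(c) $2^h\ge16\,|\mathcal A|^2(|U|+1)^w$.*

*If a network with $s$ nodes accepts exactly the sets that contain a member of $\mathcal A$, then*
$$s\ \ge\ \frac{|\mathcal A|}{K(2h+1)^{w+1}}.$$

See Appendix C for the proof. We apply this bound to programs in which each input atom switches on one clause.

**Definition 6.** Let $J=(J_1,\dots,J_m)$ be a non-empty sequence of non-empty subsets of $\{1,\dots,n\}$. Let $U$ be the set of pairs $u=(i,\alpha)$ with $\alpha$ a truth assignment to $\{y_j\mid j\in J_i\}$. Let $e_u$ be the clause over these atoms that is falsified only by $\alpha$. Define
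$$P_J=\{\mathbf 1:\ e_u\lor q\leftarrow x_u\mid u\in U\},$$
and put $f_J(S)=1$ iff $\{e_u\mid u\in S\}$ is unsatisfiable.

**Example 2.** For $n=m=1$ we obtain the two rules of weight 1 in the lamp program, with $y_1=\mathit{fuse}$ and $q=\mathit{bulb}$.

**Lemma 4.** *For every input $\iota$, the program $P_J\cup I_\iota$ has a unique consistent answer set $V$, and $V(q)=\hat f_J(\iota)$. Hence every program that simulates $P_J$ estimates $f_J$.*

*Proof.* Let $V^\lambda$ consist of the members of $E$ that are entailed by $\{x_u,\ e_u\lor q\mid\iota_u\ge\lambda\}$. This set is satisfiable and entails no further $x_u$. So $V$ is coherent and satisfies the rules, and every coherent valuation that satisfies the rules lies above $V$. Lemma 1 shows that $V$ is the only consistent answer set. Finally, $q\in V^\lambda$ iff $\{e_u\mid\iota_u\ge\lambda\}$ is unsatisfiable. ∎

We can now state the main result.

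**Proposition 6 (weak disjunction to normal programs; lower bound).** *For every $0<\varepsilon<1$ there is a constant $\kappa$ such that, for all sufficiently large $n$, some sequence $J$ has the following properties.*

1. *The positive clausal program $P_J$ has size at most $n^\kappa$ and dimension at most $n+1$.*
2. *Every normal program that estimates $f_J$, and in particular every normal program that simulates $P_J$, has size at least $2^{(1-\varepsilon)n}$.*

See Appendix D for the proof, in which $J$ is chosen at random and the clauses have $O(\log n)$ literals. As $\varepsilon$ is arbitrary, the difference between dimension $n$ and $n+1$ is immaterial.

Two features of Definition 4 matter here. First, every consistent answer set must be approximately correct. A small normal program can guess a world $\omega$ and derive $q$ from each $x_u$ with $\omega\not\models e_u$. It then obtains $\hat f_J(\iota)$ as a minimum over its answer sets, but it does not simulate $P_J$.

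Second, uncertain inputs must be allowed. On inputs in $\{0,1\}^U$, a stratified normal program can evaluate any Boolean circuit. A superpolynomial bound for these inputs alone would thus imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

The bound is not specific to the treatment of negation-as-failure in (2).

**Corollary 2.** *Let $\varepsilon$, $n$ and $J$ be as in Proposition 6. Under the semantics of Nicolas et al. (2006), let $Q$ be a normal program that has a consistent answer set on every input $\iota\in\{\frac12,1\}^U$, with $V(q)=\hat f_J(\iota)$ in all such answer sets $V$. Then $\|Q\|\ge2^{(1-\varepsilon)n}$.*

See Appendix D for the proof.

Finally, we turn to classical ASP. Let $P^{\mathrm s}_J$ be the classical program

$$y_j;y'_j\leftarrow\qquad y_j\leftarrow q\qquad y'_j\leftarrow q\qquad(1\le j\le n),\qquad\qquad q\leftarrow x_u,\beta_u\qquad(u\in U).$$

Here $\beta_u$ lists $y_j$ for each literal $\neg y_j$ of $e_u$, and $y'_j$ for each literal $y_j$ of $e_u$. The *visible* atoms are those in $Y=x_U\cup\{q\}$. A classical program $Q$ *replaces* $P^{\mathrm s}_J$ if, for every classical disjunctive program $R$ over $Y$ without classical negation, the consistent answer sets of $P^{\mathrm s}_J\cup R$ and of $Q\cup R$ have the same intersections with $Y$. As is usual for strong equivalence, the size of $R$ is unrestricted.

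**Proposition 7 (classical disjunctive programs to normal programs).** *Let $\varepsilon$, $n$ and $J$ be as in Proposition 6. Then $P^{\mathrm s}_J$ has size polynomial in $n$ and is replaced by a definite program of size $O(2^n|U|)$. Every classical normal program that replaces it has size at least $2^{(1-\varepsilon)n}$.*

See Appendix D for the proof.

## 6 Related Work

We discuss work on eliminating disjunction, on three-valued computation and on monotone lower bounds, in that order.

### 6.1 Eliminating Disjunction

The clausal programs studied here, and the question of their simulation, come from Bauters et al. (2015). The distinction between the two disjunctions also appears in disjunctive default logic (Gelfond et al. 1991) and in generalized possibilistic logic (Dubois et al. 2012).

Eiter et al. (2004) characterize when a classical disjunctive program has an equivalent normal program, and exclude polynomial rewritings unless the polynomial hierarchy collapses. Zhang and Zhang (2013) tie the corresponding question over finite structures to $\mathsf{NP}=\mathsf{coNP}$. The lower bound of Lifschitz and Razborov (2006) for translating programs into formulas is also conditional. Shen and Zhao (2014) prove an unconditional lower bound for programs that represent parity, but without auxiliary atoms. Propositions 6 and 7 are unconditional and allow any number of auxiliary atoms. The equivalence in Proposition 7, and the use of a disjunctive context to prescribe the models of a reduct, follow Eiter et al. (2005).

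Ji and Strass (2014) give a polynomial, non-modular translation of default logic into classical disjunctive programs. Proposition 2 handles degrees of certainty and remains correct when disjunctive rules are added. It combines saturation with a division by the number of true inputs, an idea known from slice functions (Berkowitz 1982).

### 6.2 Three-Valued Semantics and Hazards

Lemma 3 is a graded form of the monotonicity of the stable operator in the knowledge order (Fitting 1993). The network in Proposition 4 follows the construction of the well-founded model (Van Gelder et al. 1991), but starts from an answer set for the completely uncertain input. This starting point is what takes care of constraints and classical negation. Bogaerts and Van den Broeck (2015) unfold the well-founded construction into Boolean circuits for knowledge compilation.

The closest precedent for Corollary 1 is the theorem of Ikenmeyer et al. (2019) that hazard-free and monotone circuit complexity coincide for monotone functions. Corollary 1 shows that, up to a polynomial, this remains true in the presence of recursion, guesses, constraints and weights.

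### 6.3 Monotone Lower Bounds

Proposition 5 builds on the approximation method (Razborov 1985; Alon and Boppana 1987). Families whose members have small intersections were used by Andreev (1987) and by Harnik and Raz (2000). The branching argument in Appendix C is familiar from Berg and Ulfberg (1999) and Jukna (1999), and the density argument from work on sunflowers (Alweiss et al. 2021). The method is known to extend to cyclic circuits evaluated by a least fixpoint (Nakayama and Maruoka 1995; Cavalar and Oliveira 2025).

The additional step here is the simultaneous pruning of all nodes in Claim 3. It handles the inner greatest fixpoint without paying for its iterations. Our bound is nearly optimal in the number of worlds. In terms of the number $N$ of inputs, it does not improve on known bounds such as the $2^{\Omega(\sqrt N)}$ of Sheshadri (2026).

## 7 Conclusions

We compared normal, clausal and disjunctive PASP programs under translations that preserve consistent answer sets when disjunctive rules are added. Weak disjunction can always be eliminated. In the worst case, however, a normal program cannot improve on the exponential rate of listing the whole possibility distribution, even if it only approximates one certainty degree. Strong disjunction removes weak disjunction at cubic cost and is strictly more expressive. The same lower bound separates classical disjunctive and normal programs under strong equivalence with hidden atoms and disjunctive contexts. None of these results relies on a complexity assumption.

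Our hard programs are obtained probabilistically and have clauses of logarithmic length. We have not determined the optimal base for clauses of bounded length.

## Appendix A: Proofs for Section 3

### Proof of Lemma 1

For normalized $\pi$, let $V_\pi$ be the restriction of $N_\pi$ to $E$. We have $N_\pi(e)\ge\lambda$ iff every world with $\pi(\omega)>1-\lambda$ satisfies $e$. Such worlds exist, so $V_\pi$ is coherent.

For coherent $V$, put
$$\pi_V(\omega)=1-\max\{V(e)\mid e\in E,\ \omega\not\models e\}.$$
Then $\pi_V(\omega)>1-\lambda$ iff $\omega\models V^\lambda$. A world that satisfies the largest cut has possibility 1, so $\pi_V$ is normalized. Since the cuts are closed, $V_{\pi_V}=V$.

Both maps reverse the pointwise order, and $\pi\le\pi_{V_\pi}$. For normalized distributions, condition (2) depends only on $V_\pi$ and $V_\rho$.

Let $\rho$ be a consistent answer set and $V=V_\rho$. Then $V$ is a $V$-model. If $W\le V$ is a $V$-model, then $\pi_W$ satisfies (2) and $\pi_W\ge\pi_V\ge\rho$. Hence $\pi_W=\rho$ and $W=V$. So $V$ is minimal, and $\rho=\pi_V$ is determined by $V$.

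Conversely, let $V$ be a minimal $V$-model and $\rho=\pi_V$. Then $\rho$ satisfies (2). If $\pi\ge\rho$ satisfies (2), then $\pi$ is normalized and $V_\pi\le V$ is a $V$-model. Hence $V_\pi=V$ and $\pi\le\pi_V=\rho$. ∎

### Proof of Lemma 2

Fix $R$ and put $Q=\tilde P\cup G$. Let $E$ consist of $C$ and all literals over the atoms of $P\cup R$. We apply Lemma 1 to $P\cup R$ with $E$, and to $Q\cup R$ with the set of literals $\{[e]\mid e\in E\}\cup H$.

The members of $E\setminus C$ are literals over atoms outside $B$. So $X\subseteq E$ is closed iff $X\cap C$ is closed in $C$ and $X$ has no complementary literals. Also, a valuation satisfies a positive rule of weight 1 iff all its cuts do.

Let $\hat V,\hat W$ be valuations for $Q\cup R$, with restrictions $V,W$ to $E$. By property 1, $\hat W$ is a $\hat V$-model of $Q\cup R$ iff

- $W$ is a $V$-model of $P\cup R$, and
- every set $\hat W^\lambda\cap(C\cup H)$ is a model of $G$.

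In particular, this depends on $\hat V$ only through $V$.

Given $\sigma$ as in property 2 and a coherent $W$, let $\sigma W$ be the valuation with cuts $W^\lambda\cup\sigma(W^\lambda\cap C)$. These sets are nested because $\sigma$ preserves inclusion. The valuation $\sigma W$ extends $W$, meets the second condition above, and is monotone in $W$.

Let $\hat V$ be a consistent answer set of $Q\cup R$. Choose $\sigma$ for the chain of sets $\hat V^\lambda\cap(C\cup H)$, so that $\sigma V\le\hat V$. If $W\le V$ is a $V$-model of $P\cup R$, then $\sigma W\le\hat V$ is a $\hat V$-model of $Q\cup R$. Thus $\sigma W=\hat V$ and $W=V$. So $V$ is a consistent answer set of $P\cup R$.

Conversely, let $V$ be a consistent answer set of $P\cup R$, and choose $\sigma$ for the empty chain. The $\sigma V$-models below $\sigma V$ form a non-empty compact set. Let $\hat V$ be one of them with the least sum of values. Its restriction is a $V$-model below $V$, and hence equals $V$. Therefore $\hat V$ is a minimal $\hat V$-model that extends $V$. ∎

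### Proof of Proposition 2

Write $C=\{e_1,\dots,e_L\}$. Treat the $[e_i]$ and the new atoms as independent propositional variables. A propositional clause over these variables can be written as a positive rule: its positive variables form the head, or $\bot$ if there are none, and its negated variables form the body. We may thus specify $G$ by propositional conditions.

We use counting atoms $t_{i,j}$ for $0\le i\le L$ and $0\le j\le L+1$. We require that $t_{i,0}$ is true, that $t_{0,j}$ is false for $j\ge1$, and that
$$t_{i,j}\leftrightarrow t_{i-1,j}\lor(t_{i-1,j-1}\land[e_i])\qquad(i,j\ge1).$$
In a model $M$ with $M\cap C=X$, the counting atoms are monotone functions of $X$. The atom $t_j:=t_{L,j}$ is true iff $|X|\ge j$.

For each *stage* $j\in\{0,\dots,L\}$, each $e\in C\cup\{\bot\}$ and each literal $l$ over $B$, we use an atom $z_{j,e,l}$, subject to
$$z_{j,e,l}\to t_j\qquad\text{and}\qquad t_{j+1}\to z_{j,e,l}.$$
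So all stages below $|X|$ are entirely true, and all stages above $|X|$ are entirely false. Finally, whenever $t_j\land\neg t_{j+1}$ holds and $[e]$ is false (as $[\bot]$ always is), we require that the set $\{l\mid z_{j,e,l}\text{ is true}\}$

- contains no complementary literals,
- contains the complement of every literal of $e$, and
- contains a literal of every $e_i$ for which $[e_i]$ is true.

Such a set exists iff some world satisfies $X$ and falsifies $e$. Hence $X$ extends to a model iff $X$ is closed, which is property 1.

Now let $M,M'$ be models with $X=M\cap C\subsetneq M'\cap C$. The true $z$-atoms of $M$ have stage at most $|X|$, and these stages are entirely true in $M'$. The counting atoms are monotone, so $M\subseteq M'$. Given a chain $\mathcal M$, let $\sigma(X)$ be the least $M\in\mathcal M$ with $M\cap C=X$ if there is one, and any model with $M\cap C=X$ otherwise. This gives property 2, and Lemma 2 applies.

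The counter has size $O(L^2)$. Each of the $(L+1)^2$ pairs $(j,e)$ contributes clauses of total size $O(\|P\|)$. Since $L\le3\|P\|$, the bound follows. ∎

## Appendix B: Proofs for Section 4

Let $\mathcal L$ consist of $\bot$ and all literals over $q$, the input atoms and the atoms of $Q$. For $V:\mathcal L\to[0,1]$, let $\Gamma(\iota,V)$ be the least $W:\mathcal L\to[0,1]$ such that $W(x_u)\ge\iota_u$ for all $u$, and
$$W(e_1)\ge\min\big(\lambda,W(b_1),\dots,W(b_m),1-V(c_1),\dots,1-V(c_t)\big)$$
for every rule of $Q$. Here $\bot$ is treated as an ordinary symbol.

A set is *closed under* a rule if it contains the head whenever it contains the positive body. The $\mu$-cut of $\Gamma(\iota,V)$ is the least set that contains $\{x_u\mid\iota_u\ge\mu\}$ and is closed under the rules with weight at least $\mu$ and all $V(c_i)\le1-\mu$. In particular, $\Gamma(\iota,V)$ is reached from the zero valuation by $|\mathcal L|$ simultaneous applications of the rules and facts.

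By Lemma 1, the consistent answer sets of $Q\cup I_\iota$ are the $V$ with $V=\Gamma(\iota,V)$ such that

$$V(\bot)=0\quad\text{and}\quad\min(V(a),V(\neg a))=0\ \text{ for all atoms }a. \tag{3}$$

Indeed, (3) expresses coherence, and it is inherited by smaller valuations.

### Proof of Lemma 3

Put $\alpha^+=\max(\alpha,\frac12)$ and $\alpha^-=\min(\alpha,\frac12)$. Then $\alpha\sqsubseteq\beta$ iff $\alpha^+\le\beta^+$ and $\alpha^-\ge\beta^-$. Both maps commute with $\min$ and $\max$, and $(1-\alpha)^\pm=1-\alpha^\mp$. So $\min$, $\max$ and $\alpha\mapsto1-\alpha$ preserve $\sqsubseteq$. The operator $\Gamma$ is a fixed finite composition of these operations and constants. It therefore preserves $\sqsubseteq$ in both arguments.

Put $V_0=V$ and $V_{j+1}=\Gamma(\iota',V_j)$. Then $V_0=\Gamma(\iota,V_0)\sqsubseteq V_1$, and $V_j\sqsubseteq V_{j+1}$ follows by induction. All values lie in the finite set formed by 0, the weights, the values of $V$ and $\iota'$, and their complements. Hence the sequence reaches a fixpoint $V'$ with $V\sqsubseteq V'$. Since $V(l)=0$ implies $V'(l)=0$, condition (3) is preserved. ∎

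### Proof of Proposition 4

Fix a consistent answer set $V_0$ for the input $(\frac12,\dots,\frac12)$. For $S\subseteq U$, let $\iota$ be $\frac12$ on $S$ and 0 elsewhere. As in the preceding proof, the sequence $V_{j+1}=\Gamma(\iota,V_j)$ increases with respect to $\sqsubseteq$ and ends in a consistent answer set $V_\infty$ of $Q\cup I_\iota$. We have

$$V_\infty(q)<\tfrac12\iff f(S)=0. \tag{4}$$

Indeed, if $f(S)=0$, then $\hat f(\iota)=0$ and so $V_\infty(q)<\frac12$. If $f(S)=1$, sharpen the input to 1 on $S$. Lemma 3 gives a consistent answer set $V'$ with $V_\infty\sqsubseteq V'$. Since $Q$ estimates $f$, we have $V'(q)>\frac12$, and therefore $V_\infty(q)\ge\frac12$.

Put $T_j=\{l\mid V_j(l)>\frac12\}$ and $F_j=\{l\mid V_j(l)<\frac12\}$. Both sequences increase. For $T\subseteq\mathcal L$, let $\Phi(T)$ be the complement of the least set that contains $x_S$ and is closed under the rules of weight at least $\frac12$ whose negative body avoids $T$. The description of the cuts of $\Gamma$, at $\mu=\frac12$ and just above $\frac12$, gives:

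- $F_{j+1}=\Phi(T_j)$;
- $T_{j+1}$ is the least set closed under the rules of weight greater than $\frac12$ whose negative body is contained in $F_j$.

For each $l\in\mathcal L$, the network has a gate $\mathit{lo}_l$ and a latch $\mathit{hi}_l$. Below, $r$ ranges over the rules with head $l$, its weight is $\lambda_r$, and $b$ and $c$ range over its positive and negative body. The gate is
$$\mathit{lo}_l=\bigwedge_{r:\ \lambda_r\ge1/2}\Big(\bigvee_b\mathit{lo}_b\lor\bigvee_c\mathit{hi}_c\Big),$$
with an input node labelled $u$ as an extra conjunct when $l=x_u$. The argument of $\mathit{hi}_l$ is the constant 1 if $l\in T_0$, and otherwise
$$\bigvee_{r:\ \lambda_r>1/2}\Big(\bigwedge_b\mathit{hi}_b\land\bigwedge_c\mathit{lo}_c\Big).$$
The output is one further latch, with argument $\mathit{lo}_q$. Writing these expressions as trees of binary gates gives $O(\|Q\|+|U|)$ nodes. The network does not depend on $S$.

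Evaluate it on $A=U\setminus S$. If $T=\{l\mid\mathit{hi}_l\in Z\}$, then $\{l\mid\mathit{lo}_l\in g(A,Z)\}=\Phi(T)$, by taking complements in the definition of $\Phi$. Consequently, $T^*=\{l\mid\mathit{hi}_l\in Z^*(A)\}$ is the least $T\supseteq T_0$ that is closed under the rules of weight greater than $\frac12$ whose negative body is contained in $\Phi(T)$.

The set $T_\infty$ has this closure property, so $T^*\subseteq T_\infty$. Conversely, $T_0\subseteq T^*$. If $T_j\subseteq T^*$, then $F_j\subseteq F_{j+1}=\Phi(T_j)\subseteq\Phi(T^*)$, and hence $T_{j+1}\subseteq T^*$. Thus $T^*=T_\infty$.

The network therefore accepts $A$ iff $q\in\Phi(T_\infty)=F_\infty$. By (4), this holds iff $f(S)=0$. ∎

## Appendix C: Proof of Proposition 5

A family of subsets of $U$ is *narrow* if its members have at most $w$ elements. A family *accepts* $A$ if one of its members is contained in $A$. A set $S$ *hits* a family if it meets every member, that is, if the family does not accept $U\setminus S$.

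Let $S$ be a random subset of $U$ that contains each element independently with probability $\frac1{2w}$. Call $S$ *exceptional* for a family if $S$ hits it but no subset of $S$ with at most $h$ elements does.

**Claim 1.** *For a fixed narrow family, $S$ is exceptional with probability at most $2^{-h-1}$.*

*Proof.* Order the family, and suppose that $S$ is exceptional. Given $u_1,\dots,u_i\in S$ with $0\le i\le h$, take the first member that these elements miss, and choose $u_{i+1}\in S$ in that member. This yields $h+1$ distinct elements of $S$. Each step has at most $w$ options, which are determined by the earlier choices. So at most $w^{h+1}$ sequences can arise, and each lies in $S$ with probability $(2w)^{-h-1}$. ∎

Call $T\subseteq U$ a *core* of a family $\mathcal F$ if $|T|\le w$ and every set of at most $2h$ elements that hits $\mathcal F$ meets $T$. A core of $\mathcal F$ is also a core of every larger family. Put $\Lambda=K(2h+1)^{w+1}$.

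**Claim 2.** *If $\mathcal E\subseteq\mathcal A$ and $|\mathcal E|>\Lambda$, then there is a set $T$ such that $\mathcal E_T=\{A\in\mathcal E\mid T\subseteq A\}$ is non-empty and has $T$ as a core.*

*Proof.* Choose $T$ of largest size subject to $|T|\le w+1$ and $|\mathcal E_T|\ge|\mathcal E|(2h+1)^{-|T|}$. The empty set qualifies. If $|T|=w+1$, then $|\mathcal E_T|>K$, contrary to (a). So $|T|\le w$. By the choice of $T$, every $u\notin T$ lies in fewer than $|\mathcal E_T|/(2h+1)$ members of $\mathcal E_T$. Hence no set of at most $2h$ elements outside $T$ hits $\mathcal E_T$. ∎

**Claim 3.** *Let a family $\mathcal A_v\subseteq\mathcal A$ be given for each of the $s$ nodes $v$. There is $\mathcal B\subseteq\mathcal A$ with $|\mathcal A\setminus\mathcal B|\le s\Lambda$ such that, for every $v$, each member of $\mathcal A_v\cap\mathcal B$ contains a core of $\mathcal A_v\cap\mathcal B$.*

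*Proof.* Start with $\mathcal B=\mathcal A$. As long as some $v$ and $A\in\mathcal A_v\cap\mathcal B$ violate the condition, delete $A$ from $\mathcal B$ and charge it to $v$.

Let $\mathcal E$ be the family of all sets charged to one node $v$ during the entire process. Suppose that $|\mathcal E|>\Lambda$, and take $T$ from Claim 2. Let $A$ be the member of $\mathcal E_T$ that was deleted first. Just before this deletion we had $\mathcal E_T\subseteq\mathcal A_v\cap\mathcal B$. So $T\subseteq A$ was then a core of $\mathcal A_v\cap\mathcal B$, and $A$ could not have been charged to $v$. Thus each node is charged at most $\Lambda$ times. ∎

The next claim approximates the inner fixpoint in a single step. Let $\Delta$ assign a narrow family $\Delta_z$ to each latch $z$, and write $\Delta(A)=\{z\mid\Delta_z\text{ accepts }A\}$.

**Claim 4.** *There are narrow families $D_v$, one for each node, and a family $\mathcal B\subseteq\mathcal A$ with $|\mathcal A\setminus\mathcal B|\le s\Lambda$, such that the following hold.*

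- *(i) If $A\in\mathcal B$ and $v\in g(A,\Delta(A))$, then $D_v$ accepts $A$.*
- *(ii) Let $S$ be exceptional for none of the $\Delta_z$ and $D_v$, and let $A=U\setminus S$. If $D_v$ accepts $A$, then $v\in g(A,\Delta(A))$.*

*Proof.* Apply Claim 3 to $\mathcal A_v=\{A\in\mathcal A\mid v\in g(A,\Delta(A))\}$. Put $\mathcal B_v=\mathcal A_v\cap\mathcal B$, and let $D_v$ be the family of all cores of $\mathcal B_v$. Then (i) holds.

For (ii), let $X$ be the set of nodes $v$ such that $D_v$ accepts $U\setminus S$. We make two observations.

- (α) If $v\notin X$, then a subset of $S$ of size at most $h$ hits $\mathcal B_v$. Indeed, such a subset hits $D_v$ because $S$ is not exceptional, and every member of $\mathcal B_v$ contains a member of $D_v$.
- (β) If a subset of $S$ of size at most $2h$ hits $\mathcal B_v$, then $v\notin X$. Indeed, this subset meets every core of $\mathcal B_v$.

It suffices to show that $X$ is supported with respect to $U\setminus S$ and $\Delta(U\setminus S)$. There are four ways in which a node $v$ can lack support, and in each of them (β) shows that $v\notin X$.

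1. *An input node with label $u\in S$.* The set $\{u\}$ hits $\mathcal B_v$.
2. *A latch outside $\Delta(U\setminus S)$.* Then $S$ hits $\Delta_v$, and so does a subset of $S$ of size at most $h$. Every member of $\mathcal B_v$ contains a member of $\Delta_v$, so this subset hits $\mathcal B_v$.
3. *An AND gate with an argument $v'\notin X$.* We have $\mathcal B_v\subseteq\mathcal B_{v'}$, so the set that (α) provides for $v'$ hits $\mathcal B_v$.
4. *An OR gate with no argument in $X$.* The family $\mathcal B_v$ is covered by the families $\mathcal B_{v'}$ of the at most two arguments. The union of the sets provided by (α) has size at most $2h$ and hits $\mathcal B_v$. ∎

We now prove the proposition. Suppose that $s\Lambda<|\mathcal A|$. Then $s<|\mathcal A|$, and the family $\mathcal B$ of Claim 4 is never empty.

Start with $\Delta_z=\emptyset$ for all latches. In each round, apply Claim 4, and add the members of $D_v$ to $\Delta_z$ for each latch $z$ with argument $v$. Stop after the first round that adds nothing. This process does not depend on $S$.

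There are at most $(|U|+1)^w$ sets of size at most $w$, so there are at most $2s(|U|+1)^w$ rounds. Each round involves at most $2s$ narrow families. Call $S$ *good* if it is exceptional for none of the families of any round. By Claim 1 and (c),
$$\Pr[S\text{ is not good}]\le4s^2(|U|+1)^w\,2^{-h-1}\le\tfrac18 .$$

For good $S$, we have throughout the process

$$\Delta(U\setminus S)\subseteq Z^*(U\setminus S). \tag{5}$$

This is clear at the start. Suppose that it holds before some round, and that a latch $z$ with argument $v$ enters $\Delta(U\setminus S)$ in that round. By (ii) and the monotonicity of $g$, we have $v\in g(U\setminus S,Z^*(U\setminus S))$. Completeness then gives $z\in Z^*(U\setminus S)$.

Consider the last round, and take $A\in\mathcal B$. Since nothing is added, (i) shows that $\Delta(A)$ is complete for $A$. Hence $Z^*(A)\subseteq\Delta(A)$. The network accepts $A$, so the final family of the output latch has a member $T$. As $|T|\le w$, the set $S$ meets $T$ with probability at most $\frac12$. By (b), $S$ fails to hit $\mathcal A$ with probability at most $\frac18$.

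Since $\frac18+\frac12+\frac18<1$, some good $S$ avoids $T$ and hits $\mathcal A$. By (5), the network accepts $U\setminus S$. But this set contains no member of $\mathcal A$, which is a contradiction. ∎

## Appendix D: Remaining Proofs for Section 5

### Proof of Proposition 6

Put
$$\delta=\frac\varepsilon3,\qquad m=h=n^2,\qquad w=\Big\lfloor\frac{\delta n}{3\log n}\Big\rfloor,\qquad k=\Big\lceil\frac{6\log n}{\delta^2}\Big\rceil .$$
For large $n$ we have $1\le w<m$.

Form each of $J_1,\dots,J_m$ by $k$ independent uniform draws from $\{1,\dots,n\}$. Consider the event that some $w+1$ of these sets all avoid a common set of at least $\delta n$ indices. We have $2^n\le n^{3(w+1)/\delta}$ and $(1-\delta)^k\le2^{-\delta k}\le n^{-6/\delta}$. The event thus has probability at most
$$m^{w+1}\,2^n\,(1-\delta)^{k(w+1)}\le\big(n^{2-3/\delta}\big)^{w+1}<1 .$$
We can therefore fix $J$ so that any $w+1$ of its sets together cover more than $(1-\delta)n$ indices. We have $|U|\le m2^k\le2n^{2+6/\delta^2}$ and $\|P_J\|\le(k+3)|U|$. Only the $y_j$ and $q$ occur in proper clauses. This proves part 1.

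Let $n'=|J_1\cup\dots\cup J_m|$, so that $n'>(1-\delta)n$. For each world $\omega$ over the corresponding $n'$ atoms, put
$$A_\omega=\{u\in U\mid\omega\not\models e_u\}.$$
This set consists of one pair $(i,\alpha)$ for each $i$, where $\alpha$ is the restriction of $\omega$. The $A_\omega$ form a family $\mathcal A$ of $2^{n'}$ distinct sets of size $m$. Moreover, $f_J(S)=0$ iff $U\setminus S$ contains some $A_\omega$.

We verify the assumptions of Proposition 5 for large $n$.

- (a) Any $w+1$ elements of a set $A_\omega$ have distinct first components, so they determine $\omega$ on more than $(1-\delta)n$ atoms. We can take $K=2^{n'-(1-\delta)n}\ge1$.
- (b) We have $|\mathcal A|(1-\frac1{2w})^m\le2^n\exp(-n^2/(2w))\le\frac18$, since $n^2/(2w)\ge n\log n$.
- (c) For fixed $\varepsilon$, the logarithm of $16|\mathcal A|^2(|U|+1)^w$ is $O(n)$, which is less than $h$.

Let $Q$ be a normal program that estimates $f_J$. Proposition 4 gives a network with $s=O(\|Q\|+|U|)$ nodes that accepts exactly the sets containing a member of $\mathcal A$. Since $(2h+1)^{w+1}\le n^{3(w+1)}\le n^32^{\delta n}$, Proposition 5 yields
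$$s\ge\frac{2^{(1-2\delta)n}}{n^3}.$$
As $2\delta<\varepsilon$ and $|U|$ is polynomial in $n$, we obtain $\|Q\|\ge2^{(1-\varepsilon)n}$ for large $n$. The statement about simulation follows from Lemma 4. ∎

### Proof of Corollary 2

Under this semantics, the reduct depends only on the set of literals with positive certainty. Let $M$ be this set for a consistent answer set on input $(\frac12,\dots,\frac12)$, and let $Q^M$ be the weighted reduct.

For $S\subseteq U$, let $\iota$ be 1 on $S$ and $\frac12$ elsewhere. Let $W$ be the least valuation that satisfies $Q^M\cup I_\iota$, with $\bot$ treated as an ordinary symbol. Which symbols receive a positive value does not depend on the magnitudes of the weights. These symbols are therefore again the members of $M$, and $W$ is a consistent answer set of $Q\cup I_\iota$. Thus $W(q)=1$ iff $f_J(S)=1$.

The cut $W^1$ is the closure of $x_S$ under the rules of weight 1 in $Q^M$. Drop the constraints from these rules and rename the negative literals to new atoms. We obtain a definite program of size at most $\|Q\|$ that derives $q$ from $x_S$ iff $f_J(S)=1$. Example 1 and Proposition 6 give the bound. ∎

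### Proof of Proposition 7

Call $M\cap Y$ the *visible part* of $M$. Call $X\subseteq Y$ *admissible* if $q\in X$, or if $X=x_S$ with $f_J(S)=0$. Let $Q_0$ be the definite program with the rules $d_\omega\leftarrow x_u$ for $\omega\not\models e_u$, and one rule that derives $q$ from all the $d_\omega$. Here $\omega$ ranges over the worlds over $y_1,\dots,y_n$, so $\|Q_0\|=O(2^n|U|)$.

Both $P^{\mathrm s}_J$ and $Q_0$ are positive, and the visible parts of their models are exactly the admissible sets. Moreover, if $M$ is a model and $X\subseteq M\cap Y$ is admissible, then some model inside $M$ has visible part $X$:

- For $Q_0$, take the least model containing $X$.
- For $P^{\mathrm s}_J$ with $q\in M$, the set $M$ contains all $y_j$ and $y'_j$, so any model with visible part $X$ will do.
- For $P^{\mathrm s}_J$ with $q\notin M$, take $X\cup(M\setminus Y)$.

Hence, after adding $R$ to either program, $X$ is the visible part of a consistent answer set iff $X$ is minimal among the admissible models of $R^X$. In particular, $Q_0$ replaces $P^{\mathrm s}_J$.

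For a family $\mathcal S$ of subsets of $U$, let $R_{\mathcal S}$ be a positive program whose models within $Y$ are exactly $Y$ and the sets $x_S$ with $S\in\mathcal S$. To construct it, exclude every other $X\subsetneq Y$ by a rule with body $X$ and with the strong disjunction of $Y\setminus X$ as its head. By the above, $P^{\mathrm s}_J\cup R_{\mathcal S}$ has a consistent answer set with visible part $Y$ iff $f_J(S)=1$ for all $S\in\mathcal S$.

Let $Q$ be a normal program that replaces $P^{\mathrm s}_J$, and take $\mathcal S=\{S\mid f_J(S)=1\}$. Then $Q\cup R_{\mathcal S}$ has a consistent answer set $M\supseteq Y$. Let $D$ be $Q^M$ without its constraints, and let $L_S$ be the closure of $x_S$ under $D$. Since $L_S\subseteq M$, the set $L_S$ also satisfies the constraints of $Q^M$. We claim that $q\in L_S$ iff $f_J(S)=1$.

Suppose that $f_J(S)=1$ and $q\notin L_S$. The visible part of $L_S$ is $x_{S'}$ for some $S'\supseteq S$, and $S'\in\mathcal S$ by monotonicity. So $L_S\subsetneq M$ is a model of $Q^M\cup R_{\mathcal S}$, which contradicts the minimality of $M$.

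Suppose that $f_J(S)=0$ and $q\in L_S$. Let $M'\subseteq M$ be a model of $Q^M\cup R_{\{S\}}$. It contains $x_S$, hence $L_S$, and hence $q$. Its visible part is therefore $Y$. So $M'$ is also a model of $Q^M\cup R_{\mathcal S}$, which gives $M'=M$. Thus $M$ is a consistent answer set of $Q\cup R_{\{S\}}$ with visible part $Y$. But $P^{\mathrm s}_J\cup R_{\{S\}}$ has no such answer set, which is again a contradiction.

After renaming its negative literals to new atoms, $D$ is a definite program as in Example 1. Proposition 6 gives $\|Q\|\ge\|D\|\ge2^{(1-\varepsilon)n}$. ∎
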